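# Nonlinear reconciliation: An elementary proof of error reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconciling a forecast under a nonlinear constraint can increase its error. Nespoli et al. (2026) showed that, when the constraint hypersurface bounds a convex set, a sign test on one eigenvalue of the restricted Hessian rules this out for every possible true value. Their proof combines Lagrange multipliers, supporting hyperplanes and the second fundamental form. We prove the same theorem, under the same hypotheses, with none of these tools. The proof reads the sign of the constraint function along two segments, a tangent and a chord, and uses only elementary calculus. It also yields a version of the test that needs no derivatives, and a converse.

## 1 Introduction

Quantities tied by a known equation are often forecast one at a time, and the forecasts then violate the equation. Reconciliation replaces them with the nearest vector that satisfies it. Since this happens before the true value is observed, one would like to know when the correction lowers the root mean squared error (RMSE) whatever that value turns out to be.

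For a single nonlinear constraint, an answer is given by the main result of Nespoli et al. (2026), their Theorem 1. It draws a conclusion about the whole constraint surface from data at two points, the forecast and its projection. This paper gives a short, self-contained proof of that theorem.

### 1.1 Linear reconciliation

Least squares reconciliation of hierarchies was introduced by Hyndman et al. (2011) and refined by Wickramasuriya et al. (2019). Panagiotelis et al. (2021, Theorem 3.1) deduced from Pythagoras' theorem that orthogonal projection onto the coherent subspace never increases the error.

The corresponding fact for convex sets is classical. Fejér (1922) noted that a point outside the closed convex hull of a planar set can be moved closer to all points of the set at once; see Phelps (1958). In its usual modern form, this is the obtuse-angle inequality for projection onto a closed convex set, found for example in Cheney and Goldstein (1959).

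### 1.2 Non-linear reconciliation

Nespoli et al. (2026) write the correction as a multiple of the gradient and determine the sign of the multiplier. They then compare the surface with a supporting hyperplane through a second-order expansion along the surface. Girolimetto et al. (2025, Lemmas 2.1 and 2.2) also argue with a multiplier and a supporting hyperplane. They assume a convex constraint function that is positive at the forecast, and do not treat the Hessian test. Biswas et al. (2026) extend nonlinear reconciliation to predictive distributions.

Our proof adapts two known devices. Its first step restricts the constraint function to a straight line, as in the proof of the second-order condition for quasiconvex functions (Boyd and Vandenberghe, 2004, Section 3.4.3). Its second step ends with the classical computation behind the obtuse-angle inequality. The contribution is a short arrangement of these ideas that proves the full theorem without quoting either result.

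### 1.3 Contributions

1. In Section 3.1 we prove Theorem 1 of Nespoli et al. (2026). The proof also shows that two evaluations of the constraint can replace the Hessian.
2. In Section 3.2 we recover, for completeness, their other deterministic results. Their calibration bounds are a separate statistical matter and are not treated here.
3. In Section 3.3 we prove a converse: when the test has the opposite strict sign, reconciliation is harmful for some true value.
4. In Section 4 we compare the proof with the earlier ones and with a derivation from textbook theorems.

## 2 Nonlinear reconciliation problem

Let $f:\mathbb R^n\to\mathbb R$ be continuous, with $n\ge2$, and suppose that $M=\{z:f(z)=0\}$ is nonempty. The orthogonal projection of a forecast $\hat z\in\mathbb R^n$ is a nearest point of $M$ in the Euclidean norm:

$$
\tilde z\in\operatorname*{arg\,min}_{z\in M}\|z-\hat z\|. \tag{1}
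$$

A minimizer exists because $M$ is closed. If there are several, $\tilde z$ may be any of them.

**Assumptions.** We work under the hypothesis of Nespoli et al. (2026):

> **(A)** $f\in C^2$, $\nabla f\neq0$ on $M$, and at least one of the sets $\{f\le0\}$ and $\{f\ge0\}$ is convex.

This is the weakest reading of their convexity requirement. Nothing is assumed about levels other than zero, and we are not told which of the two sets is convex. The version with strict level sets implies (A); see Appendix A.

**Restricted Hessian.** Let $H=D^2f(\tilde z)$, and let the columns of $E$ be an orthonormal basis of the tangent space $\{v:\nabla f(\tilde z)^\top v=0\}$. Write $\lambda_{\min}$ for the smallest eigenvalue of $H_{\tan}(\tilde z)=E^\top HE$. If $u$ is a corresponding unit eigenvector, then $v=Eu$ satisfies

$$
\nabla f(\tilde z)^\top v=0,\qquad v^\top Hv=\lambda_{\min}. \tag{2}
$$

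## 3 Error reduction theorems

For a candidate true value $z$, put $\hat\delta=z-\hat z$ and $\tilde\delta=z-\tilde z$, and let $\delta_\pi=\tilde z-\hat z$ be the correction. Squaring $\hat\delta=\tilde\delta+\delta_\pi$ gives

$$
\|\hat\delta\|^2=\|\tilde\delta\|^2+\|\delta_\pi\|^2+2\,\delta_\pi^\top\tilde\delta. \tag{3}
$$

The RMSE is $\|\hat\delta\|/\sqrt n$ before reconciliation and $\|\tilde\delta\|/\sqrt n$ after it.

### 3.1 Constant sign curvature hypersurfaces

The proof has two steps. A tangent segment shows that the side of $M$ containing the forecast is not convex, so the other side is. Chords of $M$ therefore stay on that other side, and cannot come closer to the forecast than $\tilde z$ does.

> **Theorem 1: Constant sign curvature hypersurfaces** (Nespoli et al., 2026).
> Assume (A), let $\tilde z$ satisfy (1), and suppose that
> $$\operatorname{sign}(f(\hat z))\cdot\lambda_{\min}>0. \tag{4}$$
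> Then, for every $z\in M$,
> $$\|z-\hat z\|^2\ \ge\ \|z-\tilde z\|^2+\|\tilde z-\hat z\|^2\ >\ \|z-\tilde z\|^2. \tag{5}$$
> In particular, reconciliation strictly reduces the RMSE.

**Proof.** Put $g=\operatorname{sign}(f(\hat z))\,f$. Then $g(\hat z)>0=g(\tilde z)$, so $\delta_\pi\ne0$.

**I - The tangent.** By (2) and (4), $g(\tilde z+tv)=ct^2+o(t^2)$ with $c>0$. Hence some $w=tv$ satisfies

$$
g(\tilde z+w)>0\quad\text{and}\quad g(\tilde z-w)>0. \tag{6}
$$

By continuity, $g(y\pm w)>0$ for all $y$ near $\tilde z$. If $\{g\ge0\}$ were convex, it would contain all the midpoints $y$. Then $\tilde z$ would be a local minimum of $g$, contrary to $\nabla g(\tilde z)\neq0$. So, by (A), $\{g\le0\}$ is convex.

**II - The chord.** By (1), $g$ has no zero in the open ball with center $\hat z$ and radius $\|\delta_\pi\|$. It is positive at the center, hence on the whole ball. For $z\in M$ and $0<t\le1$, the point $\tilde z+t\tilde\delta$ lies in the convex set $\{g\le0\}$, hence outside the ball:

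$$
0\ \le\ \|\delta_\pi+t\tilde\delta\|^2-\|\delta_\pi\|^2\ =\ t\,\bigl(2\,\delta_\pi^\top\tilde\delta+t\|\tilde\delta\|^2\bigr).
$$

Dividing by $t$ and letting $t\to0$ gives $\delta_\pi^\top\tilde\delta\ge0$. Now (3) gives (5). ∎

Inequality (5) also shows that the nearest point is unique. Step I does not involve the norm, and step II works for any inner product. The theorem therefore holds for weighted reconciliation too, with the norm $(x^\top Wx)^{1/2}$, $W\succ0$, in both (1) and (5).

> **Corollary 1: A test without derivatives.**
> Assume (A) and let $\tilde z$ satisfy (1). Suppose that, for some $w\in\mathbb R^n$, the three numbers $f(\hat z)$, $f(\tilde z+w)$ and $f(\tilde z-w)$ are all positive or all negative. Then (5) holds for every $z\in M$.

**Proof.** The hypothesis gives $f(\hat z)\ne0$ and (6), which are the only consequences of (4) used above. ∎

### 3.2 Multiple constraints

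With several constraints, Nespoli et al. (2026, Theorem 2) assume the signs of the multipliers outright, and their proof is already short. The version below is their argument, with a derivative along the chord in place of the supporting hyperplanes. The case $m=1$, together with Appendix A, gives their Corollary 1.

> **Theorem 2: Manifolds of higher codimension** (Nespoli et al., 2026).
> Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be differentiable and vanish at $\tilde z$. Suppose there are signs $s_i\in\{-1,1\}$ and numbers $\mu_i\ge0$ such that each set $C_i=\{s_if_i\le0\}$ is convex and
> $$\delta_\pi=-\sum_{i=1}^m\mu_is_i\nabla f_i(\tilde z).$$
> Then $\|z-\hat z\|^2\ge\|z-\tilde z\|^2+\|\delta_\pi\|^2$ for every $z\in\bigcap_iC_i$, and in particular for every common zero of the $f_i$.

**Proof.** The segment from $\tilde z$ to $z$ lies in every $C_i$. Thus $\psi(t)=\sum_i\mu_is_if_i(\tilde z+t\tilde\delta)$ satisfies $\psi(t)\le0=\psi(0)$ on $[0,1]$. It follows that $\delta_\pi^\top\tilde\delta=-\psi'(0)\ge0$, and (3) applies. ∎

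### 3.3 Applicability of Theorems 1 and 2

Nespoli et al. (2026) remark informally that no deterministic guarantee is available when the surface curves toward the forecast. Step I leads to a proof of this.

> **Proposition 1: Converse of Theorem 1.**
> Assume (A), let $\tilde z$ satisfy (1), and suppose that $\operatorname{sign}(f(\hat z))\cdot\lambda_{\min}<0$. Then some $z\in M$ satisfies $\|z-\hat z\|<\|z-\tilde z\|$.

**Proof.** Define $g$ as before, so that $g(\hat z)>0$ and $\delta_\pi\neq0$. Step I, applied to $-g$, gives a vector $w$ with $g(\tilde z\pm w)<0$ and shows that $\{g\ge0\}$ is convex. After perturbing $w$ slightly and changing its sign if needed, we may assume $\delta_\pi^\top w<0$.

For $t\ge1$ we have $g(\tilde z+tw)<0$, since otherwise convexity would place $\tilde z+w$ in $\{g\ge0\}$. By (3), for large $t$ the point $\tilde z+tw$ lies in the open half-space $P$ of points strictly closer to $\hat z$ than to $\tilde z$. The segment from this point to $\hat z$ lies in $P$, and $g$ changes sign along it. It therefore contains a point of $M\cap P$. ∎

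Thus, when $f(\hat z)\lambda_{\min}\ne0$, condition (4) is necessary as well as sufficient for a guaranteed reduction. When $\lambda_{\min}=0$, Corollary 1 may still apply.

> **Example 1: A flat point.**
> Let $f(z)=z_1^4-z_2$ and $\hat z=(0,-1)$. Then $\tilde z=(0,0)$ and $\lambda_{\min}=0$, so (4) fails. With $w=(1,0)$, all three numbers in Corollary 1 equal $1$, so the error decreases for every true value.

Step II uses the fact that $\tilde z$ is a global minimizer. This cannot be relaxed.

> **Example 2: A local minimizer.**
> Let $f(z)=z_1^2/4+z_2^2-1$ and $\hat z=(0,2)$. On $M$ the squared distance to $\hat z$ is $8-4z_2-3z_2^2$, with $-1\le z_2\le1$, so $(0,-1)$ is a local minimizer. It passes test (4), since $f(\hat z)=3$ and the restricted Hessian there is $1/2$. For the true value $(0,1)$, however, moving the forecast to $(0,-1)$ raises the error from $1$ to $2$.

## 4 Note on earlier proofs

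The proof of Theorem 1 in Nespoli et al. (2026), with its two supporting appendices, has five ingredients besides identity (3):

1. The Lagrange multiplier rule, which gives $\delta_\pi=\mu\nabla f(\tilde z)$.
2. The determination of the sign of $\mu$ from that of $f(\hat z)$.
3. A supporting hyperplane at $\tilde z$ with normal $\nabla f(\tilde z)$.
4. The semidefiniteness of the second fundamental form of a convex hypersurface, quoted from Thorpe (1979).
5. A Taylor expansion between nearby points of $M$, whose chords tend to tangent directions, followed by a transfer of the resulting sign to all of $M$.

Girolimetto et al. (2025) use the first three for their special case.

The proof in Section 3.1 uses none of the five. It needs a one-variable Taylor expansion, the vanishing of the gradient at a local minimum, and the intermediate value theorem. It never shows that $\delta_\pi$ is normal to $M$. It never moves along $M$ either, so it avoids the implicit function theorem, which underlies the usual justifications of items 1, 4 and 5. The sublevel and superlevel cases are handled together.

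A convex analyst could also derive the theorem from textbook results. One would use item 4 to place $\hat z$ outside the convex side, identify $\tilde z$ with the projection onto that side, and quote the projection theorem. This is the route closest to ours, but it leaves the work inside two quoted theorems. Step I replaces the curvature theorem with a midpoint argument. Step II retains only the one-line computation from the projection theorem, and introduces no second projection.

Finally, the quasiconvexity argument of Boyd and Vandenberghe (2004) does not give step I as it stands. It uses convexity at neighboring levels of $f$, which (A) does not provide. Observing that $\tilde z$ would be a local minimum removes the need for those levels.

## 5 Conclusions

The error reduction theorem for hypersurfaces follows from two observations: a tangent segment identifies the convex side of the surface, and a chord on that side must avoid a ball around the forecast. The Hessian serves only to supply the tangent segment, which is why two function values can take its place. The same segment shows that the test is exact whenever $f(\hat z)\lambda_{\min}\neq0$.

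## A Appendix: Strict level sets

Nespoli et al. (2026) state convexity sometimes for $\{f\le0\}$ and sometimes for $\{f<0\}$. The second version implies the first. Indeed, if $z\in M$, then $\nabla f(z)\ne0$ gives $f(z-t\nabla f(z))<0$ for all small $t>0$. Hence $\{f\le0\}$ is the closure of $\{f<0\}$, and the closure of a convex set is convex. Replacing $f$ with $-f$ covers superlevel sets.
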